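# A Nearly Tight Trade-Off between Samples and Circuit Size for Learning Typical Boolean Networks in Bounded Depth

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a Boolean network (BN) with $n$ genes and fixed indegree $k$, most rules have parents that are determined by $O(k\log n)$ samples. Most rules are also learned quickly by greedy search when samples are plentiful. We prove that bounded-depth circuits cannot have both advantages at once. Fix a large $k$, let $n$ grow, and draw $c\log n$ independent, uniform, noiseless transition pairs, where $1600k\le c\le 2^k$. For all but an $O(2^{-k})$ fraction of the rules, the smallest constant-depth AND/OR/NOT circuit that finds the parents has $n^{k-\log c\pm O(\log k)}$ wires. The lower bound is unconditional and extends to depth $o(\log n/\log\log n)$. In this model, exhaustive search is therefore nearly optimal at sample size $O(k\log n)$, although exclusive OR costs only $n^{k/2+O(1)}$. For every rule and all but finitely many $c$, we also show that mutual information determines the exponent of detection in this model within a factor of two. A corollary of the main theorem is the Orthogonal Vectors conjecture for bounded-depth circuits, with size measured in wires. No lower bound is claimed for unrestricted algorithms.

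**Keywords:** Boolean networks; mutual information; sample complexity; circuit complexity; hypercontractivity

## 1. Introduction

A gene regulatory network (GRN) describes how the current expression of a few genes controls the later expression of another. Boolean networks [1] are among the simplest models of this process. Reconstructing one consumes both measurements and computation, and expression data contain many genes but few samples.

Akutsu *et al.* [2] showed that $\Omega(2^k+k\log n)$ transition pairs are necessary. The exhaustive algorithms [2–4] examine about $n^k$ subsets per gene. Mossel *et al.* [5] and Valiant [6] lowered the exponent by algebraic methods that use many more samples. Greedy methods are much faster, and Arpe and Reischuk [7] characterized the rules on which one of them succeeds with enough data. Table 1 compares these bounds with ours.

**Table 1.** Cost per gene for fixed $k$ and uniform samples, omitting factors $n^{o(1)}$.

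| Rules | Samples | Cost | Reference |
|---|---|---|---|
| All | $2^{O(k)}\log n$ | $n^k$ | [2] |
| All | polynomial in $n$ | $n^{0.71k+O(1)}$; $n^{0.6k+O(1)}$ | [5]; [6] |
| OR/AND | $N$ sufficiently large | $N\cdot n$ | [8] |
| Exclusive OR | $c\log n$, $c>k$ | $n^{k/2+O(1)}$ * | Theorem 3 |
| Almost all | $c\log n$, $1600k\le c\le2^k$ | $n^{k-\log c\pm O(\log k)}$ * | Theorem 5 |

\* Upper and lower bounds for constant-depth circuits.

Zheng and Kwoh [8] analyzed the Discrete Function Learning (DFL) algorithm, a search guided by mutual information (MI). They obtained nearly quadratic time for OR/AND networks, with a sample size stated as $\Omega(2^k+k\log n)$ and an analysis in the large-sample limit. In their experiments, only rules built from exclusive OR (XOR) were slow on large samples, but even OR became slow on small ones. They also asked for general algorithms with exponent below $(1-o(1))(k+1)$.

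This raises a question about ordinary rules. Can they be learned quickly from as few samples as determine them? If not, how much computation replaces a given amount of data?

Earlier hardness results do not answer it. The sample–time gaps in [9,10] concern other classes and rest on unproved assumptions. The junta lower bounds in [11,12] are conditional and use specially constructed distributions. Perkins and Hallett [13] studied a different trade-off, governed by the correlation between samples.

In this work, we answer the question for bounded-depth circuits, fixed $k$ and uniform noiseless samples. The model contains exhaustive search and the greedy descent of DFL. For almost every rule, one more factor of $n$ in circuit size halves the required number of samples, up to an overall factor $k^{O(1)}$. At the smallest sample sizes, the exponent of a typical rule is about twice that of XOR.

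Our proofs start from Rossman's sensitivity method [14], as developed by Li, Razborov and Rossman [15]. Theorem 2 is an analogue of their factor-two characterization for subgraph isomorphism. Other circuit lower bounds for inference appear in [16]. On our problem, the sensitivity method stops at exponent $\lceil k/2\rceil$, which is essentially the truth for XOR. The new step passes this barrier. A gate that first combines two groups of parents defines a combinatorial rectangle in their values, and we prove that a typical rule can hardly raise the probability of any rectangle. Inequalities of this kind go back to Ahlswede and Gács [17], and Dubiner [18] used them to bound bucketing algorithms for correlated pairs.

## 2. Background and Theoretical Foundation

Boolean values are written as $\pm1$, logarithms have base two, and $[k]=\{1,\dots,k\}$. Norms of functions refer to the uniform probability measure. The parameters $k$ and $c$ are fixed while $n\to\infty$. The constants in $O(\log k)$ and $O(2^{-k})$ are absolute.

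### 2.1. BNs and Their Samples

Consider one gene with rule $f:\{\pm1\}^k\to\{\pm1\}$. Its parents $J=(j_1,\dots,j_k)$ are a uniformly random tuple of distinct elements of $[n]$. There are $N=\lceil c\log n\rceil$ samples.

The *real data* consist of a uniform matrix $X\in\{\pm1\}^{N\times n}$ and the column $Y$ with entries
$$y_r=f(X_{r,j_1},\dots,X_{r,j_k}).$$
In the *null data*, $Y$ has the same distribution but is independent of $(X,J)$.

### 2.2. Information Carried by a Subset of Parents

Let $v$ be uniform in $\{\pm1\}^k$. For $T\subseteq[k]$, define
$$f_T(v_T)=\mathbb E[f(v)\mid v_T],\qquad I(T)=I(v_T;f(v)),\qquad \alpha(T)=|T|-c\,I(T).$$
For nonconstant $f$, the likelihood ratio of a tuple $V_T$ of columns, given $Y$, is
$$\Lambda_T=\prod_{r=1}^N\frac{1+y_rf_T(V_{r,T})}{1+y_rf_\emptyset}.$$
For the true parents, $\log\Lambda_T$ is a sum of $N$ independent terms of mean $I(T)$. By Chebyshev's inequality, the event
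$$\mathcal G=\{\,|\log\Lambda_T-NI(T)|\le N^{2/3}\text{ for all }T\,\}\tag{1}$$
has probability $1-o(1)$.

### 2.3. The Model of Computation

A circuit has AND and OR gates of unbounded fan-in, and any wire may be negated. Its *size* is its number of wires. There is one circuit for each $n$. Constant depth means depth independent of $n$, and *shallow* means depth $o(\log n/\log\log n)$.

A $p$-restriction leaves each variable free with probability $p$ and otherwise fixes it uniformly, independently of the other variables. We use the switching lemma in the following form.

**Theorem 1 (Håstad [19]; see [20]).** *After a $p$-restriction, a DNF or CNF formula of width at most $\lambda$ has decision tree depth at least $s$ with probability at most $(5p\lambda)^s$.*

### 2.4. Problem Definition

**Definition 1.** Let $\mathcal C$ be a circuit with input $(X,Y)$ and $O(\log n)$ output bits.

- It *identifies* the parents if, on real data, it lists $\{j_1,\dots,j_k\}$ with probability $1-o(1)$.
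- It *detects* them if it accepts real data and rejects null data, each with probability $1-o(1)$.
- It is *blind* if the laws of $(J,\mathcal C(X,Y))$ under real and null data have total variation distance $o(1)$.

A blind circuit cannot detect, and a list of $k$ genes that it outputs contains a true parent with probability $o(1)$. All our lower bounds allow the circuit to depend on $f$.

## 3. Methods

### 3.1. Two Basic Operations

*Table tests.* Any decision based on the contingency table of at most $k+1$ columns takes constant depth and size $n^{o(1)}$. Divide the rows into about $\sqrt N$ blocks and compute the table of each block by lookup. A second lookup acts on the resulting $O(\sqrt N\log N)$ bits. This covers empirical MI, consistency tests and the Best-Fit score of [4].

*Packing.* Suppose that an array of $M'$ positions holds distinct records of $O(\log n)$ bits, with some positions empty. Wire each position to a random one of $M$ slots. Store every bit together with its complement, and take the OR within each slot. A slot that receives two records then shows a conflict and is emptied. This takes constant depth and $(M+M')n^{o(1)}$ wires. If $R$ records are present, a given one is lost with probability at most $R/M$. The random wiring can be fixed by averaging at the end of a construction.

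### 3.2. Searching One Layer

The algorithm in Table 2 has a parameter $t\le k$ and does not need to know $f$. Let $b_\nu$ be the expected absolute value of the average of $2^\nu$ independent uniform signs.

**Table 2.** The layer search.

| Step | Operation |
|---|---|
| 1 | For every set $Q$ of $t$ columns, compute $\max_\psi\frac1N\sum_r y_r\psi(X_{r,Q})$ over all Boolean functions $\psi$. |
| 2 | Mark the columns of every $Q$ whose score is at least $0.9\,b_{k-t}$. |
| 3 | List the first $k$ marked columns. |

Step 3 takes $k$ rounds of $O(n^2)$ wires. For $t\ge2$, the circuit therefore has constant depth and size $n^{t+o(1)}$.

### 3.3. Merging Informative Subsets

**Definition 2.** A *merge sequence* is a list of nonempty subsets of $[k]$ in which each member is a singleton or the union of two earlier members, and the last member has negative $\alpha$. If such sequences exist, put
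$$\kappa(f,c)=\max\Big\{1,\ \min_{T_1,\dots,T_m}\ \max_i\alpha(T_i)\Big\}.$$

Take an optimal sequence and cut it at the first member that contains a set $D$ with $\alpha(D)<0$. A tuple of columns *passes the test for $T$* if $\log\Lambda_T\ge NI(T)-N^{2/3}$. The algorithm in Table 3 uses $f$ and a parameter $\varepsilon>0$. It is run $\lceil\log n\rceil$ times in parallel, and the data are accepted if any run accepts.

**Table 3.** One run of the merge search.

| Step | Operation |
|---|---|
| 1 | Give each column a uniformly random color in $[k]$. Process the members $T$ in order by Steps 2–4. |
| 2 | If $T=\{i\}$, the candidates are the columns of color $i$. If $T=A\cup B$, they are the unions of a stored $A$-tuple and a stored $B$-tuple that agree on $A\cap B$. |
| 3 | If $T$ is not last, pack the candidates that pass the test for $T$ into $\lceil n^{\alpha(T)+\varepsilon/3}\rceil$ slots. Each record holds the indices and contents of its columns. |
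| 4 | If $T$ is last, accept if the $D$-part of some candidate passes the test for $D$. |

## 4. The Circuit Complexity of Learning BNs from Small Samples

We treat arbitrary rules first, then XOR, and then typical rules. All proofs are collected in the Appendix.

### 4.1. The Complexity Analysis for Arbitrary Rules

**Theorem 2.** *Let $f$ be any rule, and let $\varepsilon>0$. Suppose that $\alpha(T)\ne0$ for all nonempty $T$, which excludes finitely many values of $c$. If $\alpha$ takes a negative value, then:*

*(a) a constant-depth circuit of size $n^{2\kappa(f,c)+\varepsilon}$ detects the parents;*

*(b) every shallow circuit of size at most $n^{\kappa(f,c)-\varepsilon}$ is blind.*

*If $\alpha$ takes no negative value, every shallow circuit of polynomial size is blind.*

Thus, MI determines the exponent of detection within a factor of two. Every set is the union of two halves, so $\kappa(f,c)\le\lceil k/2\rceil$. The next two subsections show that both ends of the factor-two interval are asymptotically attained.

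### 4.2. The Complexity Analysis for Exclusive OR

**Theorem 3.** *Let $f$ be the XOR of $k\ge2$ inputs, and let $c>k$. A constant-depth circuit of size $n^{\lceil k/2\rceil+2+o(1)}$ identifies the parents. For every $\varepsilon>0$, every shallow circuit of size at most $n^{\lceil k/2\rceil-\varepsilon}$ is blind.*

### 4.3. The Complexity Analysis for Typical Rules

A *box* in $\{\pm1\}^k$ is specified as follows. Each coordinate is placed on the first side, placed on the second side, fixed to $+1$, fixed to $-1$, or left free. The assignments to the two sides are then confined to nonempty sets $R_1$ and $R_2$. An empty side has exactly one assignment. If $\nu$ coordinates are free, the *thickness* of the box is $2^\nu\min(|R_1|,|R_2|)$.

**Definition 3.** A rule $f$ is *typical* if:

(i) its average over every box of thickness $\theta$ has absolute value at most $\sqrt{6k/\theta}$;

(ii) $\big|\|f_T\|_1-b_{k-|T|}\big|\le2\sqrt{k2^{-k}}$ for every $T\subseteq[k]$.

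Condition (i) is a form of the two-source extractor property of Chor and Goldreich [21]. It is the only condition used in the lower bound.

**Theorem 4.** *All but an $O(2^{-k})$ fraction of the rules with $k$ inputs are typical.*

The following is our main result.

**Theorem 5.** *There is an absolute constant $k_0$ such that the following holds for every $k\ge k_0$ and every typical rule, with $\lceil c\log n\rceil$ uniform noiseless samples.*

*(a) If $1600k\le c\le2^k$, a constant-depth circuit of size at most $n^{k-\log c+3\log k}$, which does not depend on the rule, identifies the parents.*

*(b) If $1\le c\le 2^k$, every shallow circuit of size at most $n^{k-\log c-40\log k}$ is blind.*

## 5. Further Results

### 5.1. Complexities for Whole Networks

**Corollary 1.** *Let $k\ge k_0$ and $1600k\le c\le2^k$. Give every gene a typical rule and independent, uniformly random parents. The smallest size at which a constant-depth circuit recovers all parent sets with probability $1-o(1)$, from $\lceil c\log n\rceil$ uniform noiseless transition pairs, is $n^{k-\log c\pm O(\log k)}$. The same holds for shallow circuits.*

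When $c=k^{O(1)}$, the exponent is $k-O(\log k)$. At these sample sizes and in this model, the improvement asked for in [8] is impossible, even for typical rules. At the other extreme, a nearly quadratic circuit needs at least $2^kk^{-O(1)}\log n$ samples. The terms $2^k$ and $\log n$, which are added in the bound of [2], are multiplied for fast learners.

### 5.2. Complexities for Orthogonal Vectors

The problem $\ell$-OV has as input $\ell$ lists of $m$ binary vectors. It asks whether one vector can be chosen from each list so that no coordinate equals one in all of them. The OV conjecture asserts that its exponent tends to $\ell$ when the dimension is a large multiple of $\log m$. Kane and Williams [22] proved the case $\ell=2$ for formulas and branching programs. Choudhury and Sreenivasaiah [23] obtained lower bounds for classes of depth-three circuits. Theorem 5 covers every constant depth.

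**Corollary 2.** *For every $\ell\ge2$ and $\varepsilon>0$ there is a constant $K$ with the following property. Circuits of depth $o(\log m/\log\log m)$ that solve $\ell$-OV in dimension $\lceil K\log m\rceil$ have at least $m^{\ell-\varepsilon}$ wires for all large $m$.*

## 6. Discussion

### 6.1. The Rules with More Computation

With abundant data, XOR is hard for greedy search because proper subsets of its parents carry no information. For a typical rule, $t$ parents carry about $2^{t-k}$ bits per sample. This is useless until it accumulates to roughly the $t\log n$ bits needed to name them. On small samples, a typical rule therefore hides its parents almost as well as XOR does. It also lacks the group structure that lets the two halves of an XOR be matched by hashing.

Statistical query bounds do not reveal this effect. Their natural tolerance $N^{-1/2}$ tends to zero, so they treat every fixed nonzero correlation as visible.

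### 6.2. The Scope of the Lower Bounds

The model excludes large-scale Gaussian elimination, fast matrix multiplication and long sequential computations. Such methods can be faster, as they are for XOR with many samples. An $n^{\Omega(k)}$ bound for all algorithms would separate P from NP. It remains open whether any algorithm learns typical rules from $k^{O(1)}\log n$ samples in time $n^{(1-\varepsilon)k}$.

We have not optimized the constants. Theorem 5 is asymptotic in $n$ and needs a large $k$, so it does not conflict with the experiments for small $k$ in [8].

## 7. Conclusions

For almost all rules of fixed large indegree, we determined, within $O(\log k)$, the exponent of learning by bounded-depth circuits from $c\log n$ uniform samples. It falls as $k-\log c$ over the whole range between exhaustive and greedy search.

## Appendix

### Proofs of the Theorems

### A.1. Planting the Parents One at a Time

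All lower bounds use one probability space. Choose a uniform matrix $X$ and uniform distinct indices $J$, independently. Independently of both, choose $k$ further columns $V=(V_1,\dots,V_k)$ and a column $Y$.

- Under the measure $U$, the pair $(V,Y)$ is uniform.
- Under the measure $P$, the matrix $V$ is uniform and $y_r=f(V_{r,1},\dots,V_{r,k})$.

The density of $(V_T,Y)$ under $P$ with respect to $U$ is
$$L_T=\prod_{r=1}^N\big(1+y_rf_T(V_{r,T})\big).\tag{2}$$

Let $X^T$ be obtained from $X$ by replacing column $j_i$ with $V_i$ for each $i\in T$. Under $P$, the pair $(X^{[k]},Y)$ is real data and $(X^\emptyset,Y)$ is null data. A circuit is therefore blind if its outputs on these two inputs agree with probability $1-o(1)$.

Fix a shallow circuit of depth $d$ and polynomial size $W$. Its *nodes* are the inputs that it uses and the partial ANDs or ORs of the first few wires entering each gate. There are $O(W+\log n)$ nodes. Each is computed in depth at most $d$ and size at most $W$. Each node that is not an input is a function of at most two earlier nodes, its *children*.

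For a node $g$ and a nonempty $T\subseteq[k]$, let $E(g,T)$ be the event that the function
$$T'\mapsto g(X^{T'},Y),\qquad T'\subseteq T,$$
depends on every element of $T$. This event is determined by $X$, $J$, $Y$ and $V_T$. Call $T$ *active* if $E(g,T)$ holds for some node $g$.

If an output node $g$ differs on the real and null inputs, then $E(g,T)$ holds for some nonempty $T$. Indeed, take the set of elements on which the above function, defined on all subsets of $[k]$, depends.

The next two lemmas adapt the method of [14,15].

**Lemma A1.** *If $T$ is active and $|T|\ge2$, there are nonempty proper subsets $A,B$ of $T$ with $A\cup B=T$, and a node with children $g_1,g_2$, such that $E(g_1,A)\cap E(g_2,B)$ holds.*

**Proof.** Take the first node $g$ for which $E(g,T)$ holds. It is not an input, since an input depends on at most one element. Let $A$ and $B$ be the sets on which its children depend, as functions on the subsets of $T$. Their union is $T$, and neither equals $T$ by the choice of $g$. Hence both are nonempty. Each child still depends on its whole set when the other elements are left unplanted. □

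**Lemma A2.** *For all nodes $g_1,g_2$, all nonempty $A,B\subseteq[k]$ and every value of $Y$,*
$$U\big(E(g_1,A)\cap E(g_2,B)\mid Y\big)\le n^{-|A\cup B|+o(1)},$$
*uniformly in these choices. In particular, $U(E(g,T)\mid Y)\le n^{-|T|+o(1)}$.*

**Proof.** Draw two independent uniform matrices and a uniform $z\in\{0,1\}^n$. Let $z_j$ choose the matrix that supplies column $j$ of $X$, and let $V_i$ be column $j_i$ of the other matrix. This produces the law $U$. Fix both matrices and $Y$. Every input bit is now a constant or a literal in $z$, and planting $i$ flips $z_{j_i}$.

Put $\lambda=\lceil\log^2n\rceil$ and $\pi=2^{-k-1}/(5\lambda)$. Apply $d$ successive $\pi$-restrictions to $z$. Together they form a $p$-restriction with $p=\pi^d=n^{-o(1)}$.

Consider the circuit computing a node $g$. Suppose that all gates below some level have decision trees of depth at most $\lambda$. Then each gate at that level is a DNF or CNF of width at most $\lambda$. By Theorem 1, its decision tree depth after the next restriction is at least $s$ with probability at most $2^{-(k+1)s}$. The supposition fails at some level with probability at most $W2^{-\lambda}$.

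Let $\rho(g)$ count the variables on which the restricted $g$ depends. A tree of depth $s$ has at most $2^s$ variables, so for large $n$,
$$\mathbb E\,\rho(g)^k\le\sum_{s\ge0}2^{ks}2^{-(k+1)s}+n^kW2^{-\lambda}\le3 .$$

Generate the restriction by choosing its free set independently of $z$ and copying the fixed values from $z$. Put $S=A\cup B$. For a tuple $J_S$, let $q(J_S)$ be the probability over $z$ that both events hold. If they hold and all indices in $J_S$ are free, then each of these indices is a variable on which the restricted $g_1$ or $g_2$ depends. Therefore
$$p^{|S|}\sum_{J_S}q(J_S)\le\mathbb E\big(\rho(g_1)+\rho(g_2)\big)^{|S|}\le3\cdot2^k .$$
There are $(1-o(1))n^{|S|}$ tuples $J_S$, and the claim follows. □

### A.2. Arbitrary Rules and Exclusive OR

**Proof of Theorem 2.** We begin with the lower bounds. Given $Y$, the density of $V_T$ under $P$ is $\Lambda_T$. By (1) and Lemma A2,
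$$P\big(E(g,T)\cap\mathcal G\big)\le n^{-\alpha(T)+o(1)}.\tag{3}$$
Hence, with probability $1-o(1)$, no output node $g$ satisfies $E(g,T)$ for a set with $\alpha(T)>0$. This proves the last assertion of the theorem.

In (b), we may assume $\varepsilon<1$. If $\kappa=1$, the circuit reads a parent column with probability $o(1)$ and is blind. Let $\kappa>1$. By (3) and a union bound over the nodes, with probability $1-o(1)$ every active set has $\alpha<\kappa$. If the two outputs also differ, then some set with negative $\alpha$ is active. Repeated use of Lemma A1 gives a merge sequence of active sets, which contradicts the definition of $\kappa$.

For (a), use Table 3. Each stored table has at most $\lceil n^{\kappa+\varepsilon/3}\rceil$ slots. The depth is constant and the size is at most $n^{2\kappa+\varepsilon}$.

On null data, $\Lambda_D$ has mean one for every tuple of distinct columns. By Markov's inequality, some tuple passes the test for $D$ with probability at most $n^{\alpha(D)+o(1)}=o(1)$.

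On real data, with probability $1-o(1)$ the event $\mathcal G$ holds and some run gives each $j_i$ the color $i$. Consider the first such run. The true tuples pass all tests, so only packing can lose them.

Let $T$ be a member that is not last. Consider a $T$-tuple that coincides with the true one exactly on $T'\subseteq T$. Its other columns are independent and uniform. Given the parent columns and $Y$, its likelihood ratio therefore has mean $\Lambda_{T'}$. By Markov's inequality, it passes with probability at most $n^{-cI(T)+cI(T')+o(1)}$.

Since $\alpha(T')\ge0$ for all $T'\subseteq T$, the expected number of passing tuples is at most
$$\sum_{T'\subseteq T}n^{\alpha(T)-\alpha(T')+o(1)}\le n^{\alpha(T)+o(1)}.$$
Each packing step thus loses the true tuple with probability $o(1)$. □

**Proof of Theorem 3.** Here $\alpha(T)=|T|$ for proper subsets and $\alpha([k])=k-c<0$. Thus $\kappa=h:=\lceil k/2\rceil$, and Theorem 2(b) gives the lower bound.

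The upper bound is the usual meet-in-the-middle method. A left record is a set of $h$ columns, whose key is their entrywise product. A right record is a set of $k-h$ columns, whose key is their product times $Y$. Each side starts in one table.

In stage $i=1,\dots,h$, split every table according to the $i$th block of $\lfloor\log n\rfloor$ key bits, and pack each part into $n^{h+1-i}$ slots. Finally, compare all pairs in corresponding left and right tables. Output the sorted union of disjoint sets with equal keys. Each stage, including the final comparison, has constant depth and size $n^{h+2+o(1)}$.

Fix one split of the true parents. Its two halves have equal keys. Any other record on the same side shares their first $i$ blocks with probability at most $(2/n)^i$. Each half is therefore lost with probability $O(1/n)$. Some wrong $k$-set reproduces $Y$ with probability at most $n^k2^{-N}=o(1)$. □

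### A.3. Typical Rules and the Upper Bound

**Proof of Theorem 4.** Choose $f$ uniformly. There are at most $5^k2^{kr}\le10^{kr}$ boxes with $\max(|R_1|,|R_2|)=r$, since both sets can be listed, with repetition, by $r$ points of the cube. Such a box of thickness $\theta$ has $r\theta$ points. By Hoeffding's inequality, it violates (i) with probability at most $2e^{-3kr}$. Since $10e^{-3}<1/2$, the sum over all boxes is $O(2^{-k})$.

The mean of $\|f_T\|_1$ is $b_{k-|T|}$, and changing one value of $f$ changes it by at most $2^{1-k}$. By the bounded differences inequality, (ii) fails for a given $T$ with probability at most $2e^{-2k}$. Sum over the $2^k$ sets. □

**Proof of Theorem 5(a).** We have $b_0=1$ and
$$b_\nu=\binom{2m}{m}4^{-m}=\prod_{i\le m}\Big(1-\frac1{2i}\Big)\qquad\text{for }2m=2^\nu\ge2 .$$
It follows that $b_\nu\ge2^{-(\nu+1)/2}$ and $b_{\nu+1}\le e^{-1/4}b_\nu<0.8\,b_\nu$.

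Run Table 2 with
$$t=\max\big\{\lceil2\log k\rceil,\ \lceil k-\log c+\log(1600k)\rceil\big\}\le k,$$
and put $b=b_{k-t}$. For large $k$, the error in (ii) is at most $b/20$, and $t\le k-\log c+2\log k+1$. This gives the size bound.

If $Q$ contains exactly the parents indexed by $T$, its population score is $\|f_T\|_1$. This is at least $0.95b$ when $|T|=t$ and at most $0.85b$ otherwise.

For fixed $Q$ and $\psi$, the empirical average deviates from its mean by $b/20$ or more with probability at most
$$2\exp(-Nb^2/800)\le2\exp(-N2^{t-k}/1600)\le2n^{-1.4k}.$$
There are at most $n^t2^{2^t}$ pairs $(Q,\psi)$. Hence exactly the parents are marked, except with probability $o(1/n)$. □

### A.4. A Rectangle Inequality for Typical Rules

Let $k$ be large, let $f$ satisfy (i), and suppose that $c\ge1$ and $k-\log c-40\log k\ge1$. For the rest of the lower bound, put
$$t=\lfloor k-\log c-20\log k\rfloor,\qquad\delta=\sqrt{6k\,2^{t-k}}.$$
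Boxes with two empty sides show that $\|f_T\|_\infty\le\delta$ whenever $|T|\le t$. Also $\delta^2\le6k^{-19}/c$, so
$$\delta\le\tfrac14,\qquad\exp(4k\delta^2N)\le n^{1/4}.\tag{4}$$

Fix nonempty $A,B\subseteq[k]$ with $|A|,|B|\le t$, and put $C=A\cap B$ and $S=A\cup B$. Define
$$q_1=\frac{k-|B|}{8\log k},\qquad q_2=\frac{k-|A|}{8\log k},\qquad\frac1{p_i}=1-\frac1{q_i}.$$
Then $2<q_i\le k$, and so $1+1/k\le p_i<2$.

**Lemma A3.** *Fix $y\in\{\pm1\}$ and $w\in\{\pm1\}^C$. Let $u$ and $v$ be independent uniform assignments to $A\setminus B$ and $B\setminus A$. For all nonnegative functions $\psi_1,\psi_2$,*
$$\mathbb E\big[(1+yf_S(u,v,w))\psi_1(u)\psi_2(v)\big]\le(1+yf_C(w))(1+3k\delta^2)\,\|\psi_1\|_{p_1}\|\psi_2\|_{p_2}.$$

**Proof.** Write $F(u,v)=yf_S(u,v,w)$. We first show that for sets $R_1,R_2$ of densities $\mu_1,\mu_2$,
$$\big|\mathbb E[F\mathbf 1_{R_1}\mathbf 1_{R_2}]\big|\le k^{-4}\mu_1^{1/p_1}\mu_2^{1/p_2}.\tag{5}$$

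If $\mu_1\le2^{-(k-|B|)/2}$, then $\mu_1^{1/q_1}\le k^{-4}$, and (5) follows from $|F|\le1$. The case $\mu_2\le2^{-(k-|A|)/2}$ is symmetric.

Otherwise, take the box with sides $R_1,R_2$, with $C$ fixed to $w$ and with $[k]\setminus S$ free. Its thickness is
$$\min\big(\mu_12^{k-|B|},\ \mu_22^{k-|A|}\big)\ge2^{(k-t)/2}\ge k^{10}.$$
By (i), the left side of (5) is at most $\sqrt{6k^{-9}}\,\mu_1\mu_2\le k^{-4}\mu_1\mu_2$. This proves (5).

Next we pass from sets to functions. For a function $\varphi$ on a uniform space of at most $2^k$ points,
$$\Pr(|\varphi|>s)^{1/p}\le\min(1,\|\varphi\|_p/s),\qquad\|\varphi\|_\infty\le2^k\|\varphi\|_p .$$
Hence
$$\int_0^\infty\Pr(|\varphi|>s)^{1/p}\,ds\le(1+k\ln2)\|\varphi\|_p\le k\|\varphi\|_p .$$
Split $\varphi_1$ and $\varphi_2$ into positive and negative parts, and integrate (5) over their level sets. This gives
$$\big|\mathbb E[F\varphi_1(u)\varphi_2(v)]\big|\le4k^{-2}\|\varphi_1\|_{p_1}\|\varphi_2\|_{p_2}.\tag{6}$$

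We also need a known convexity inequality [24,25]. If $1<p\le2$, $\mathbb E\varphi=0$ and $1+\varphi\ge0$, then
$$\|1+\varphi\|_p^2\ge1+(p-1)\|\varphi\|_p^2.\tag{7}$$
To check it, put $\xi=1+s\varphi$ and $G(s)=\|\xi\|_p^2$ for $0\le s<1$. Then $G'(0)=0$, and differentiation followed by Hölder's inequality gives
$$G''(s)\ge2(p-1)(\mathbb E\xi^p)^{2/p-1}\,\mathbb E[\xi^{p-2}\varphi^2]\ge2(p-1)\|\varphi\|_p^2 .$$

Now scale $\psi_i$ to have mean one, the zero case being trivial. Write $\psi_i=1+\varphi_i$ and $\sigma_i=\|\varphi_i\|_{p_i}/\sqrt k$. By (7), $\|\psi_i\|_{p_i}^2\ge1+\sigma_i^2$.

The mean of $F$ is $\eta=yf_C(w)$. Its averages over $v$ and over $u$ are $yf_A$ and $yf_B$. All three are bounded by $\delta$ in absolute value. Expanding the product and using (6), we obtain
$$\mathbb E[(1+F)\psi_1\psi_2]\le\begin{pmatrix}1&\sigma_1\end{pmatrix}\begin{pmatrix}1+\eta&\delta\sqrt k\\ \delta\sqrt k&4/k\end{pmatrix}\begin{pmatrix}1\\ \sigma_2\end{pmatrix}.$$
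The matrix is symmetric and nonnegative, and its first diagonal entry exceeds the second by at least $1/2$. Its operator norm is therefore at most $1+\eta+2k\delta^2\le(1+\eta)(1+3k\delta^2)$. The lemma follows. □

**Lemma A4.** *For all nodes $g_1,g_2$,*
$$P\big(E(g_1,A)\cap E(g_2,B)\big)\le n^{-|S|+16\log k+2}$$
*when $n$ is large.*

**Proof.** Write $E_1=E(g_1,A)$ and $E_2=E(g_2,B)$, and condition on $\omega=(X,J,Y,V_C)$. Then $E_1$ depends only on $V_{A\setminus B}$, and $E_2$ depends only on $V_{B\setminus A}$. Their intersection is a rectangle.

Put $\mu_i=U(E_i\mid\omega)$. The two events are conditionally independent under $U$, so Lemma A2 gives
$$\mathbb E_U\mu_1\le n^{-|A|+o(1)},\qquad\mathbb E_U\mu_2\le n^{-|B|+o(1)},\qquad\mathbb E_U[\mu_1\mu_2]\le n^{-|S|+o(1)}.\tag{8}$$

By (2), $P(E_1\cap E_2)=\mathbb E_U[L_S\mathbf 1_{E_1}\mathbf 1_{E_2}]$. Given $\omega$, apply Lemma A3 to one row, holding the other rows fixed. This replaces the two functions by their $p_1$- and $p_2$-norms over that row. All factors of $L_S$ are nonnegative, so the step can be repeated for every row. The result is
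$$P(E_1\cap E_2)\le e^{3k\delta^2N}\,\mathbb E_U\big[L_C\,\mu_1^{1-1/q_1}\mu_2^{1-1/q_2}\big].\tag{9}$$

Define
$$\gamma_1=\frac1{q_2}-\frac1k,\qquad\gamma_2=\frac1{q_1}-\frac1k,\qquad\gamma_3=1-\frac1{q_1}-\frac1{q_2}+\frac1k .$$
These numbers are nonnegative, and $1/k+\gamma_1+\gamma_2+\gamma_3=1$. By Hölder's inequality, the expectation in (9) is at most
$$\|L_C\|_k\,(\mathbb E_U\mu_1)^{\gamma_1}(\mathbb E_U\mu_2)^{\gamma_2}\big(\mathbb E_U[\mu_1\mu_2]\big)^{\gamma_3}.$$

Under $U$, the terms $y_rf_C(V_{r,C})$ are independent, symmetric and bounded by $\delta$. Hence $\|L_C\|_k\le e^{k\delta^2N/2}$. By (4), the two exponential factors together contribute at most $n^{1/4}$.

By (8), the remaining factors contribute at most $n^{-x+o(1)}$, where
$$x=\gamma_1|A|+\gamma_2|B|+\gamma_3|S|=|S|-\frac{|A\setminus B|}{q_1}-\frac{|B\setminus A|}{q_2}-\frac{|C|}{k}.$$
Since $|A\setminus B|\le k-|B|$ and $|B\setminus A|\le k-|A|$, we have $x\ge|S|-16\log k-1$. □

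### A.5. The Lower Bound and Its Corollaries

**Proof of Theorem 5(b).** If $k-\log c-40\log k<1$, the circuit reads a parent column with probability $o(1)$ and is blind. Otherwise, use the notation of Section A.4, and note that $t\ge1$.

Suppose that the outputs on the real and null inputs differ. Then $E(g,T)$ holds for an output node $g$ and a nonempty set $T$.

First let $|T|\le t$. The Cauchy–Schwarz inequality, Lemma A2 and (4) give
$$P(E(g,T))\le\|L_T\|_2\,U(E(g,T))^{1/2}\le e^{\delta^2N/2}\,n^{-1/2+o(1)}\le n^{-1/4+o(1)}.$$
There are $O(\log n)$ output nodes and at most $2^k$ sets, so this case has probability $o(1)$.

Now let $|T|>t$. Apply Lemma A1 to a smallest active set with more than $t$ elements. It yields a node with children $g_1,g_2$ and sets with $|A|,|B|\le t<|A\cup B|$ such that $E(g_1,A)\cap E(g_2,B)$ holds. By Lemma A4 and a union bound, this case has probability at most
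$$4^kW\,n^{-(t+1)+16\log k+2}\le4^kn^{-4\log k+2}=o(1).$$
The circuit is therefore blind. □

**Proof of Corollary 1.** Run the layer search for all $n$ genes. It fails for each gene with probability $o(1/n)$, which gives the upper bound.

For the lower bound, we may assume that $k-\log c-40\log k\ge2$, since otherwise there is nothing to prove. Take a successful network circuit and fix, by averaging, the parents of all genes but one. Their output columns can be computed from $X$ in depth two with $O(nN)$ wires. Keeping only the outputs for the remaining gene gives a circuit that identifies its parents. Theorem 5(b) applies to this circuit. □

**Proof of Corollary 2.** We use the split-and-list encoding of Williams [26]. Take $k=\ell h\ge k_0$ so large that $42\log k<\varepsilon h$ and $42\log k<k/2$. Choose a typical rule $f$, and put $c=2k$ and $n=\lfloor m^{1/h}\rfloor$. Divide $[k]$ into $\ell$ blocks of $h$ coordinates.

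List $i$ has one vector for each $h$-tuple of columns. Its coordinates are the pairs $(r,v)\in[N]\times\{\pm1\}^k$. The entry at $(r,v)$ is one exactly when $f(v)\ne y_r$ and the tuple's values in row $r$ equal the $i$th block of $v$. Pad the lists by repetition and the vectors by zeros. The dimension is $O(\log m)$, and the construction takes constant depth and $n^{h+o(1)}$ wires.

An orthogonal choice corresponds exactly to a $k$-tuple of columns on which $f$ reproduces $Y$. On real data, one exists. On null data, $Y$ is independent of $X$, and condition (i) shows that each entry of $Y$ takes either value with probability at most $2/3$. An orthogonal choice then exists with probability at most $n^k(2/3)^N=o(1)$.

A circuit for $\ell$-OV therefore gives a circuit that detects the parents. By Theorem 5(b), for large $m$ the former has at least
$$n^{k-\log(2k)-40\log k}-n^{h+o(1)}\ge n^{k-42\log k}\ge m^{\ell-\varepsilon}$$
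wires. □

## References

1. Kauffman, S. Metabolic stability and epigenesis in randomly constructed genetic nets. *J. Theor. Biol.* **1969**, *22*, 437–467.
2. Akutsu, T.; Miyano, S.; Kuhara, S. Identification of genetic networks from a small number of gene expression patterns under the Boolean network model. *Pac. Symp. Biocomput.* **1999**, *4*, 17–28.
3. Liang, S.; Fuhrman, S.; Somogyi, R. REVEAL, a general reverse engineering algorithm for inference of genetic network architectures. *Pac. Symp. Biocomput.* **1998**, *3*, 18–29.
4. Lähdesmäki, H.; Shmulevich, I.; Yli-Harja, O. On learning gene regulatory networks under the Boolean network model. *Mach. Learn.* **2003**, *52*, 147–167.
5. Mossel, E.; O'Donnell, R.; Servedio, R.A. Learning functions of k relevant variables. *J. Comput. Syst. Sci.* **2004**, *69*, 421–434.
6. Valiant, G. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *J. ACM* **2015**, *62*, 13.
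7. Arpe, J.; Reischuk, R. When does greedy learning of relevant features succeed? A Fourier-based characterization. ECCC Report TR06-065, 2006.
8. Zheng, Y.; Kwoh, C.K. Improved time complexities for learning Boolean networks. *Entropy* **2013**, *15*, 3762–3795.
9. Servedio, R.A. Computational sample complexity and attribute-efficient learning. *J. Comput. Syst. Sci.* **2000**, *60*, 161–178.
10. Daniely, A.; Linial, N.; Shalev-Shwartz, S. More data speeds up training time in learning halfspaces over sparse vectors. In Proceedings of NIPS, 2013.
11. Koch, C.; Strassle, C.; Tan, L.-Y. Superpolynomial lower bounds for decision tree learning and testing. arXiv:2210.06375, 2022.
12. Vardi, G. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
13. Perkins, T.J.; Hallett, M.T. A trade-off between sample complexity and computational complexity in learning Boolean networks from time-series data. *IEEE/ACM Trans. Comput. Biol. Bioinform.* **2010**, *7*, 118–125.
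14. Rossman, B. On the constant-depth complexity of k-clique. In Proceedings of STOC, 2008; pp. 721–730.
15. Li, Y.; Razborov, A.; Rossman, B. On the AC⁰ complexity of subgraph isomorphism. *SIAM J. Comput.* **2017**, *46*, 936–971.
16. Gamarnik, D.; Mossel, E.; Zadik, I. Sharp thresholds imply circuit lower bounds: From random 2-SAT to planted clique. arXiv preprint, 2023.
17. Ahlswede, R.; Gács, P. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.* **1976**, *4*, 925–939.
18. Dubiner, M. Bucketing coding and information theory for the statistical high-dimensional nearest-neighbor problem. *IEEE Trans. Inf. Theory* **2010**, *56*, 4166–4179.
19. Håstad, J. Almost optimal lower bounds for small depth circuits. In Proceedings of STOC, 1986; pp. 6–20.
20. O'Donnell, R. *Analysis of Boolean Functions*; Cambridge University Press, 2014; Chapter 4.
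21. Chor, B.; Goldreich, O. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* **1988**, *17*, 230–261.
22. Kane, D.M.; Williams, R.R. The orthogonal vectors conjecture for branching programs and formulas. In Proceedings of ITCS, 2019.
23. Choudhury, T.; Sreenivasaiah, K. Depth-3 circuit lower bounds for k-OV. In Proceedings of STACS, 2024.
24. Ball, K.; Carlen, E.A.; Lieb, E.H. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* **1994**, *115*, 463–482.
25. Ricard, É.; Xu, Q. A noncommutative martingale convexity inequality. *Ann. Probab.* **2016**, *44*, 867–882.
26. Williams, R. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theor. Comput. Sci.* **2005**, *348*, 357–365.
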